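\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\bH}{\bar H}
\newcommand{\bI}{\bar I}
\newcommand{\bT}{\bar T}

\begin{document}

\title{Simultaneous Group and Sub-group\\ Secret Key Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pair-wise independent network, Ye and Reznik generate one secret key by establishing pair-wise keys and then relaying bits along paths or spanning trees under the one-time pad. We ask when this method is optimal if several independent keys are wanted at once. The pair-wise sources are arbitrary finite memoryless sources, the public discussion is unrestricted, and the keys must be hidden only from an outside eavesdropper. Three cases are treated. 1) All terminals want a group key, and one terminal also wants a separate key with each of the others. We prove that packing spanning trees and paths attains the whole capacity region. 2) Only pairs want keys, no three of the pairs are disjoint, and the pairs do not form two disjoint triangles. We prove that packing paths attains the whole capacity region. 3) Two overlapping sub-groups want one key each. We construct an eleven-terminal network in which every protocol that retains only pair-wise keys is strictly suboptimal. Hence the pair-wise mutual informations, which determine the capacity for one key, do not determine the capacity region for two.
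\end{abstract}

\section{Introduction}

Maurer \cite{Mau} and Ahlswede and Csisz\'ar \cite{AC} found the largest rate at which two terminals can extract a secret key from correlated observations by public discussion. Csisz\'ar and Narayan \cite{CN} found this rate for any group of terminals assisted by helpers.

Ye and Reznik \cite{YR} studied networks in which different pairs of terminals observe independent sources. Their method turns each source into a pair-wise key and spends these keys as one-time pads. They proved it optimal for a group key in a star network, and for a key between two terminals in any network. Nitinawarat \emph{et al.} \cite{NYBNR} proved that spanning tree packing is optimal for a key shared by all terminals. They also showed that the capacity for any one group depends only on the pair-wise mutual informations. For general sources, Pathegama and Bhattacharya \cite{PB} determined the group sizes for which the partition bound used in these works is always tight.

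Less is known when several keys compete for the same sources. Lai and Huie \cite{LHu} treated pairs with a common member. Lai and Ho \cite{LHo} proved that relaying along flows is optimal for two pairs, and gave an approximation for more pairs. For three terminals, the region for a group key and a pair key hidden from the third terminal was found in \cite{YN}, \cite{ZLLW}.

This paper contains three results. Theorem \ref{th1} gives the capacity region when a key for all terminals is generated together with any number of pair keys having a common member. It contains both optimality results of \cite{YR} and the spanning tree theorem of \cite{NYBNR}. Cut and partition bounds do not suffice here, even with one pair key, and the main step is a new upper bound. Theorem \ref{th2} gives the capacity region for pair keys alone whenever no three pairs are disjoint, except for the pattern of two disjoint triangles, which we do not settle. In particular, it covers all ten pairs among five terminals, with any number of helpers. Theorem \ref{th3} shows that for two general sub-groups, the first step of the method can already lose rate.

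There is a parallel literature on network coding in undirected graphs. Routing is optimal for unicast sessions if no three of them are disjoint \cite{LQLL}, \cite{CC}. It can fail for three sessions \cite{ZLL}, and coding across one unicast and one multicast session can help \cite{UM}. A network code becomes a key generation protocol when each transmission is padded, so such codes carry over to our setting. The upper bounds do not carry over directly, since our terminals have a free public channel and noisy observations. Theorem \ref{th3} shows that noisy observations cannot in general be replaced by noiseless ones, in contrast with the equivalence theorem for networks of noisy channels \cite{KEM}.

\section{Preliminaries}

Let $\M=\{1,\dots,m\}$ be the set of terminals. We write $X_i$ for all that terminal $i$ holds initially: its component of $n$ independent repetitions of a finite source, and an independent, finite-valued private random variable. Put $X_S=(X_i:i\in S)$. A public discussion is a sequence $F=(F_1,\dots,F_r)$, where $F_\nu$ is sent by a terminal $s_\nu$ and is a function of $X_{s_\nu}$ and $F^{\nu-1}=(F_1,\dots,F_{\nu-1})$. Neither the number nor the size of the messages is limited. Logarithms are binary.

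Given finitely many groups $A_k\subseteq\M$ with $|A_k|\ge2$, a rate vector $R=(R_k)$ is \emph{achievable} if there are discussions $F$ and keys $K_k$, on alphabets of size $2^{nR_k+o(n)}$, with two properties. Every $i\in A_k$ recovers $K_k$ from $(X_i,F)$ with probability tending to one, and
\begin{equation}
H\big((K_k)_k\mid F\big)=n\sum_kR_k+o(n). \label{sec}
\end{equation}
The \emph{capacity region} $\mathcal C$ is the closure of the set of achievable vectors. As in \cite{YR}, a key need not be hidden from terminals outside its group.

The total correlation of $Z_1,\dots,Z_p$ is
\begin{align}
T(Z_1;\dots;Z_p)&=\sum_lH(Z_l)-H(Z_1,\dots,Z_p)\nonumber\\
&=\sum_lI(Z_l;Z_1,\dots,Z_{l-1}). \label{tc}
\end{align}
The symbols $\bH,\bI,\bT$ denote $H,I,T$ further conditioned on $F$ and divided by $n$. The signs $\lesssim,\gtrsim$ denote inequalities up to $o(1)$.

Two facts are used throughout. By (\ref{sec}), $\bH$ of any set of keys is the sum of their rates, up to $o(1)$. By Fano's inequality, $\bH(K_k|X_i)=o(1)$ for $i\in A_k$. In barred quantities we may therefore treat $K_k$ as a function of $X_i$, at a cost of $o(1)$.

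\section{A pair-wise independent network}

For each pair $\{i,j\}$ there is a source $(Y_{i,j},Y_{j,i})$, of which terminal $i$ observes $Y_{i,j}$ and terminal $j$ observes $Y_{j,i}$. These sources are mutually independent. Give the edge $ij$ of the complete graph on $\M$ the \emph{weight} $w_{ij}=I(Y_{i,j};Y_{j,i})$. For disjoint $S,S'$, let $w(S,S')$ be the total weight of the edges between them. Independence gives
\begin{equation}
H(X_S)=\sum_{i\in S}H(X_i)-n\sum_{\{i,j\}\subseteq S}w_{ij}. \label{ent}
\end{equation}

The first lemma is standard (cf.\ \cite{CN}, \cite{CMS}).

\begin{lemma}\label{part}
Let $E,B_1,\dots,B_p$ be disjoint, possibly empty sets with union $\M$. Then
\[
\bT(X_{B_1};\dots;X_{B_p}|X_E)\le\sum_{l<l'}w(B_l,B_{l'}).
\]
\end{lemma}

\begin{IEEEproof}
Before the discussion, equality holds by (\ref{ent}). The message $F_\nu$ lowers the unnormalized left side by
\[
\sum_lI(F_\nu;X_{B_l}|X_E,F^{\nu-1})-H(F_\nu|X_E,F^{\nu-1}).
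\]
This is zero if $s_\nu\in E$. If $s_\nu\in B_l$, it is nonnegative, because the $l$th summand equals the subtracted term.
\end{IEEEproof}

We also need the exact loss in such bounds. Define
\[
L(S)=\frac1n\sum_{\nu:\,s_\nu\notin S}I(F_\nu;X_S|F^{\nu-1}),
\]
the rate at which terminals outside $S$ disclose information about $X_S$. Clearly $L\ge0$ and $L(\emptyset)=L(\M)=0$.

\begin{lemma}\label{leak}
For disjoint $S,S'\subseteq\M$,
\[
\bI(X_S;X_{S'})=w(S,S')+L(S\cup S')-L(S)-L(S').
\]
\end{lemma}

\begin{IEEEproof}
Let $f_i=\sum_{\nu:s_\nu=i}H(F_\nu|F^{\nu-1})$. The chain rule gives $I(X_S;F)=\sum_{i\in S}f_i+nL(S)$. Subtract this from (\ref{ent}) to obtain $H(X_S|F)$. Do the same for $S'$ and $S\cup S'$. The terms $H(X_i)$ and $f_i$ cancel in the mutual information.
\end{IEEEproof}

\section{The Group Key and Pair Keys Case}

In this section $A_0=\M$, and the other groups are the pairs $A_i=\{1,i\}$, $2\le i\le m$. We describe a packing region, prove an upper bound, and then give a protocol that meets it.

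A \emph{packing} of rate $R$ assigns a number $\lambda_{k,G}\ge0$ to each $k$ and each tree $G$ whose vertex set contains $A_k$, so that
\[
\sum_G\lambda_{k,G}=R_k,\qquad \sum_k\sum_{G\ni ij}\lambda_{k,G}\le w_{ij}.
\]
For $A_k=\M$ the trees are spanning trees, and for a pair it suffices to use paths. Let $\mathcal P$ be the set of rates of packings.

For edge lengths $\ell_{ij}\ge0$, let $\tau_\ell(A)$ be the least length of a tree containing $A$. Thus $\tau_\ell(\M)$ is the length of a minimum spanning tree, and $\tau_\ell(\{i,j\})$ is a shortest-path distance. For any family of groups, $R\in\mathcal P$ if and only if
\begin{equation}
\sum_kR_k\,\tau_\ell(A_k)\le\sum_{i<j}\ell_{ij}w_{ij}\quad\text{for all }\ell\ge0. \label{dual}
\end{equation}
Indeed, the weight vectors that admit a packing of rate $R$ form an upward closed polyhedron. The minimum of $\sum\ell_{ij}w_{ij}$ over it is the left side of (\ref{dual}), so the claim follows from the separating hyperplane theorem.

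\begin{lemma}\label{main}
Let $\ell\ge0$, and let $\phi:\M\to\mathbb R$ satisfy $\delta_{ij}:=|\phi(i)-\phi(j)|\le\ell_{ij}$ for all $i\ne j$. Write $\rho(C)=\max_C\phi-\min_C\phi$. If $A_0=\M$ and the other groups are arbitrary, then every achievable $R$ satisfies
\[
R_0\,\tau_\ell(\M)+\sum_{k\ne0}R_k\,\rho(A_k)\le\sum_{i<j}\ell_{ij}w_{ij}.
\]
\end{lemma}

The level cuts of $\phi$ account for the other keys, but they charge the group key only $\rho(\M)$. We recover the rest of $\tau_\ell(\M)$ from the losses $L$ at these cuts. To do so, we slide a window along $\phi$ and let its width follow Kruskal's algorithm.

\begin{IEEEproof}
For $C\subseteq\M$ and $D\ge0$, put
\begin{align*}
C(a,b]&=\{i\in C:a<\phi(i)\le b\},\\
\Lambda(C,D)&=\int_{\mathbb R}L\big(C(a,a+D]\big)\,da.
\end{align*}
All integrands below are step functions with bounded support and with breakpoints independent of $n$. Hence $o(1)$ errors remain $o(1)$ after integration.

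\emph{Step 1: $\Lambda(C,D)$ is nondecreasing in $D$.} It suffices to check the contribution of one message $F_\nu$. The function $g(S)=\frac1nI(F_\nu;X_S|F^{\nu-1})$ is nondecreasing under inclusion. If $s_\nu\notin C$, the contribution is $\int g(C(a,a+D])\,da$, which is nondecreasing in $D$. If $s_\nu\in C$, only the windows that miss $x=\phi(s_\nu)$ count. Index those to the right of $x$ by their left end, and those to the left of $x$ by their right end. The contribution is then
\[
\int_{x}^{\infty}g\big(C(a,a+D]\big)\,da+\int_{-\infty}^{x}g\big(C(b-D,b]\big)\,db.
\]
Both integrands are nondecreasing in $D$.

\emph{Step 2: cuts.} Let $S_a=\{i:\phi(i)\le a\}$. Every key whose group meets both $S_a$ and $S_a^c$ is known on both sides. By Lemma \ref{leak}, the sum of the rates of these keys is at most
\[
w(S_a,S_a^c)-L(S_a)-L(S_a^c)+o(1).
\]
Fix $D^*>\max_{ij}\ell_{ij}$. Since $D^*>\rho(\M)$, for each $a$ at least one of $S_a^c$ and $S_{a+D^*}$ equals $\M$. Therefore
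\[
L\big(\M(a,a+D^*]\big)=L(S_a^c)+L(S_{a+D^*}).
\]
Integration over $a$ gives
\begin{equation}
\sum_{k}R_k\,\rho(A_k)+\Lambda(\M,D^*)\lesssim\sum_{i<j}\delta_{ij}w_{ij}, \label{cuts}
\end{equation}
where the first sum includes $k=0$.

\emph{Step 3: one merge.} Call a nonempty set \emph{$D$-connected} if it is connected by its edges of length at most $D$. Consecutive values of $\phi$ on such a set $C$ differ by at most $D$. So the set of $a$ with $C(a,a+D]\ne\emptyset$ has measure $\rho(C)+D$.

Let $C$ be the disjoint union of $C'$ and $C''$, all three being $D$-connected. By inclusion and exclusion, the windows that meet both $C'$ and $C''$ have measure
\[
D+\rho(C')+\rho(C'')-\rho(C).
\]
Apply Lemma \ref{leak} to $C'(a,a+D]$ and $C''(a,a+D]$. The mutual information is always nonnegative. It is at least $R_0-o(1)$ when both sets are nonempty, because every terminal knows $K_0$. The windows containing two given terminals $i,j$ have measure $(D-\delta_{ij})^+$. Integration over $a$ therefore yields
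\begin{align}
\Lambda(C,D)\gtrsim{}&\Lambda(C',D)+\Lambda(C'',D)\nonumber\\
&+R_0\big(D+\rho(C')+\rho(C'')-\rho(C)\big)\nonumber\\
&-\sum_{i\in C',\,j\in C''}(D-\delta_{ij})^+w_{ij}. \label{merge}
\end{align}

\emph{Step 4: all merges.} Start from singleton clusters, and repeatedly merge two clusters joined by a shortest edge between distinct clusters. The lengths $D_1\le\dots\le D_{m-1}$ of these edges add up to $\tau_\ell(\M)$. Let $\Pi_p$ be the sum of $\Lambda(C,D_p)$ over the clusters present after $p$ merges, with $D_0=0$ and $\Pi_0=0$.

Suppose the $p$th merge joins $C'$ and $C''$ into $C$. All three sets are $D_p$-connected. Every edge $ij$ between $C'$ and $C''$ has $\ell_{ij}\ge D_p$, and so $(D_p-\delta_{ij})^+\le\ell_{ij}-\delta_{ij}$. By Step 1 and (\ref{merge}),
\begin{align*}
\Pi_p\gtrsim{}&\Pi_{p-1}+R_0\big(D_p+\rho(C')+\rho(C'')-\rho(C)\big)\\
&-\sum_{i\in C',\,j\in C''}(\ell_{ij}-\delta_{ij})w_{ij}.
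\end{align*}
Sum over $p$. The terms in $\rho$ telescope, and each edge occurs in exactly one merge. Since $\Lambda(\M,D^*)\ge\Pi_{m-1}$ by Step 1,
\[
\Lambda(\M,D^*)\gtrsim R_0\big(\tau_\ell(\M)-\rho(\M)\big)-\sum_{i<j}(\ell_{ij}-\delta_{ij})w_{ij}.
\]
Substitute this in (\ref{cuts}) and let $n\to\infty$.
\end{IEEEproof}

The matching protocol runs the path and tree relays of \cite{YR} side by side, in the proportions given by a packing. Fix $\epsilon\in(0,1)$.

\noindent{\bf Packing Algorithm}:

{\bf Step 1}. Each pair $ij$ generates a key of $\lfloor n(1-\epsilon)w_{ij}\rfloor$ bits from its own source \cite{Mau}, \cite{AC}.

{\bf Step 2}. For each $k$ and $G$, one member of $A_k$ draws $\lfloor n(1-\epsilon)\lambda_{k,G}\rfloor$ uniform bits. These are relayed through $G$, padded on each edge with unused bits of that edge's key.

{\bf Step 3}. The key $K_k$ consists of all bits drawn for the index $k$.\hfill$\Box$

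\begin{proposition}\label{ach}
For every family of groups, $\mathcal P\subseteq\mathcal C$.
\end{proposition}

\begin{IEEEproof}
The packing constraint ensures that no edge runs out of key bits. With ideal pair-wise keys, every pad is uniform and used once, so the keys $K_k$ are uniform, mutually independent and jointly independent of $F$. The actual pair-wise keys, together with the messages of Step 1, are within vanishing variational distance of ideal ones. This gives recovery and (\ref{sec}) at the rates $(1-\epsilon)R$.
\end{IEEEproof}

The variational distance can be made exponentially small \cite{CN}, so the total leakage of this protocol also tends to zero without division by $n$.

\begin{theorem}\label{th1}
In every pair-wise independent network, the capacity region for the groups $\M,\{1,2\},\dots,\{1,m\}$ is $\mathcal P$. That is, it consists of the $R\ge0$ such that, for all $\ell\ge0$,
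\[
R_0\,\tau_\ell(\M)+\sum_{i=2}^mR_i\,\tau_\ell(\{1,i\})\le\sum_{i<j}\ell_{ij}w_{ij}.
\]
\end{theorem}

\begin{IEEEproof}
In Lemma \ref{main}, let $\phi(i)$ be the shortest-path distance from $1$ to $i$. This gives (\ref{dual}), so $\mathcal C\subseteq\mathcal P$. Proposition \ref{ach} gives the reverse inclusion.
\end{IEEEproof}

By the padding argument in the Introduction, it also follows that network coding cannot beat routing in an undirected graph that carries one broadcast session and unicast sessions with a common endpoint.

\begin{example}
Take the triangle of \cite{YR}, with $w_{12}=5$, $w_{13}=4$ and $w_{23}=3$, and set $R_3=0$. Unit lengths give $2R_0+R_2\le12$, and the cut around terminal 2 gives $R_0+R_2\le8$. The corners $(6,0)$ and $(0,8)$ are the single-key capacities. For the corner $(4,4)$, use the edge $12$ four times for the pair key. For the group key, use the tree $\{13,23\}$ three times and the tree $\{12,13\}$ once. The two inequalities thus describe the region, which is larger than time sharing gives.
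\end{example}

\begin{example}
Take the cycle $1,2,3,4$ with unit weights, and set $R_2=R_4=0$. A partition into $p$ blocks bounds $(p-1)R_0$, plus $R_3$ if it separates 1 from 3, by the weight of the edges between blocks. The point $R_0=R_3=1$ satisfies all these bounds. However, length 1 on the cycle and length 2 on the diagonals give $3R_0+2R_3\le4$. The largest common rate is $4/5$, attained by time sharing between $(4/3,0)$ and $(0,2)$.
\end{example}

\section{The Multiple Pair Keys Case}

Now every group is a pair, and the pairs need not have a common member. They are the edges of a simple graph, the \emph{demand graph}. Terminals that belong to no pair are helpers.

Divide $\M$ into two sides $P$ and $Q$, and divide the sides into possibly empty blocks $P_1,\dots,P_p$ and $Q_1,\dots,Q_q$. The associated \emph{$(p,q)$-metric} $d$ is 0 within a block, 1 between the sides, and 2 between different blocks on the same side. A $(1,1)$-metric is a cut.

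We use Karzanov's metric packing theorem \cite{K87}, \cite{K90}, in the form stated in \cite[Theorem 2]{LQLL}. Suppose that the demand graph has at most five vertices, or is contained in the union of two stars, or is contained in the union of a triangle and a star. Then for every $\ell\ge0$ there is a nonnegative combination of cuts and $(2,3)$-metrics that is at most $\ell$ on every edge and equals $\tau_\ell$ on every demand pair.

Liu \emph{et al.} \cite{LQLL} applied this theorem to network coding, where bounds of the $(2,3)$ type go back to \cite{JVYY}, \cite{HKL}. We follow their reduction. What is needed in addition is a metric bound that holds for noisy sources and unlimited public discussion.

\begin{lemma}\label{bip}
If all groups are pairs, then for every $(p,q)$-metric $d$ and every achievable $R$,
\[
\sum_kR_k\,d(A_k)\le\sum_{i<j}d(\{i,j\})\,w_{ij}.
\]
\end{lemma}

\begin{IEEEproof}
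Let $K_P$ collect the keys of pairs that join two different blocks of $P$, and define $K_Q$ likewise. Let $K_\times$ collect the keys of pairs that join $P$ to $Q$. Write $\bT_P$ and $\bT_{P|Q}$ for $\bT(X_{P_1};\dots;X_{P_p})$ without and with conditioning on $X_Q$. Define $\bT_Q$ and $\bT_{Q|P}$ symmetrically.

Apply Lemma \ref{part} to all the blocks with $E=\emptyset$, to the blocks of $P$ with $E=Q$, and to the blocks of $Q$ with $E=P$. The sum of the three bounds is
\begin{multline}
\bT_P+\bT_Q+\bI(X_P;X_Q)+\bT_{P|Q}+\bT_{Q|P}\\
\le\sum_{i<j}d(\{i,j\})\,w_{ij}. \label{three}
\end{multline}
Expand $\bT_P$ as in (\ref{tc}). The $l$th term is at least the entropy of the keys that join $P_l$ to earlier blocks, and this remains true under further conditioning. Hence
\[
\bT_P\gtrsim\bH(K_P),\qquad \bT_{P|Q}\gtrsim\bH(K_P|X_Q),
\]
and likewise for $Q$. Next, $P$ knows $(K_\times,K_P)$ and $Q$ knows $(K_\times,K_Q)$. By the chain rule,
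\begin{align*}
&\bI(X_P;X_Q)\\
&\gtrsim\bI(K_\times,K_P;X_Q)+\bI(X_P;K_Q|K_\times,K_P)\\
&\gtrsim\bH(K_\times,K_P,K_Q)-\bH(K_P|X_Q)-\bH(K_Q|X_P).
\end{align*}
So the left side of (\ref{three}) is at least
\[
\bH(K_P)+\bH(K_Q)+\bH(K_\times,K_P,K_Q)-o(1),
\]
which tends to $\sum_kR_k\,d(A_k)$.
\end{IEEEproof}

\begin{theorem}\label{th2}
Suppose that all groups are pairs, that no three of them are mutually disjoint, and that the demand graph is not a union of two vertex-disjoint triangles. Then $\mathcal C=\mathcal P$ in every pair-wise independent network.
\end{theorem}

\begin{IEEEproof}
A graph with no isolated vertex and no three disjoint edges is of one of the three types in Karzanov's theorem, or is contained in two disjoint triangles \cite{Hir}, \cite[Section VI]{LQLL}. A proper subgraph of two disjoint triangles lies in the union of a triangle and a star. Karzanov's theorem therefore applies. Given $\ell$, add the inequalities of Lemma \ref{bip} with the coefficients that it provides. The result implies (\ref{dual}), and Proposition \ref{ach} completes the proof.
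\end{IEEEproof}

\begin{example}
Join each of terminals 1, 2 to each of terminals 3, 4, 5 with unit weight. Let the pairs $12$, $34$, $35$ and $45$ want keys of a common rate. Every cut permits rate 1. Lemma \ref{bip} bounds the rate by $6/8$, and spreading each key evenly over its shortest paths attains this value.
\end{example}

The theorem cannot be extended to any demand graph with three disjoint edges. Zhang, Li and Li \cite{ZLL} give a network code for three disjoint sessions that beats routing. Padding its transmissions gives a point of $\mathcal C\setminus\mathcal P$, with rate zero for all other pairs.

\section{The Two Sub-group Keys Case}

Call an edge \emph{perfect} if its two ends observe the same uniform string of bits. For one key, and in Theorems \ref{th1} and \ref{th2}, only the weights matter, so perfect edges are as good as any others. We now show that this fails for two general sub-groups.

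There are eleven terminals: $z,u,v$, and $a_k,b_k,c_k,t_k$ for $k=1,2$. The groups are
\[
A_k=\{z,t_1,t_2,a_k,b_k,c_k\},\qquad k=1,2.
\]
Let $\eta=2-\frac34\log3\approx0.811$, the entropy of a bit that equals 1 with probability $1/4$. Only the following edges carry sources. The table assigns each of them a nominal weight $w^*$.
\[
\begin{array}{l|c}
\text{edges }(k=1,2)&w^*\\ \hline
zu&\eta\\
zv,\ za_k,\ zb_k&3/2-\eta\\
uv&2\eta-3/2\\
ua_k,\ vb_k&\eta-1/2\\
zc_k,\ c_kt_k&1\\
ut_k,\ vt_k&1/2\\
zt_k&0
\end{array}
\]
For any weights $w$ on these edges, let $W$ be their sum, and put
\begin{align*}
\sigma&=\max_k\,(w_{za_k}+w_{zb_k}+w_{zt_k}),\\
\Delta(w,R)&=W+\sigma-13R.
\end{align*}
The nominal weights have $W=10+2\eta$ and $\sigma=3-2\eta$. Thus $\Delta(w^*,1)=0$, whereas $w^*_{uv}>0.12$.

\begin{lemma}\label{perf}
If the edge $uv$ is perfect and $(R,R)$ is achievable, then $w_{uv}\le21\,\Delta(w,R)$.
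\end{lemma}

\begin{IEEEproof}
Let $Z$ be the $n$ common observations on $uv$, and let $K=(K_1,K_2)$. Write $\bT(S|\cdot)$ for the barred total correlation of the variables $X_i$, $i\in S$. For any variable $J$,
\begin{equation}
\bT(S)-\bT(S|J)=\sum_{i\in S}\bI(X_i;J)-\bI(X_S;J), \label{id}
\end{equation}
and the same identity holds under further conditioning.

Apply Lemma \ref{part} with $E=\{u\}$ and two blocks, namely $\{a_1\}$ and the remaining terminals. Both blocks know $K_1$, so $\bH(K_1|X_u)\lesssim w_{za_1}$. In the same way, $\bH(K_1|X_v)\lesssim w_{zb_1}$. Let $S=\{u,v,c_1\}$. Taking $E=S$ and the block $\{t_1\}$ gives $\bH(K_2|X_S)\lesssim w_{zt_1}$. Since $c_1$ knows $K_1$, these three bounds yield
\begin{equation}
\sum_{i\in S}\bI(X_i;K_1)+\bI(X_S;K_2|K_1)\gtrsim4R-\sigma. \label{four}
\end{equation}

Now use (\ref{id}) for $\M$ and $J=K$. Outside $S$, three terminals know both keys and five know one key. Also $\bI(X_\M;K)\lesssim2R$, and $\bT(\M|K)\ge\bT(S|K)$ by (\ref{tc}). Hence
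\begin{align*}
\bT(\M)&\gtrsim9R+\sum_{i\in S}\bI(X_i;K)+\bT(S|K)\\
&=9R+\sum_{i\in S}\bI(X_i;K_1)\\
&\qquad+\bI(X_S;K_2|K_1)+\bT(S|K_1).
\end{align*}
The equality is (\ref{id}) for $J=K_2$, conditioned on $K_1$. Both $u$ and $v$ know $Z$, so $\bT(S|K_1)\ge\bH(Z|K_1)$. By (\ref{four}), and by the same argument with the indices exchanged,
\begin{equation}
\bT(\M)\gtrsim13R-\sigma+\bH(Z|K_k),\qquad k=1,2. \label{low}
\end{equation}
Lemma \ref{part} gives $\bT(\M)\le W$. Therefore $\bH(Z|K_k)\lesssim\Delta$, where $\Delta=\Delta(w,R)$. Since $\bI(K_1;K_2)=o(1)$,
\[
\bI(Z;K_1)\lesssim\bI(Z;K_1|K_2)\le\bH(Z|K_2),
\]
and so $\bH(Z)\lesssim2\Delta$.

For each fixed value of $Z$, the discussion is a valid one for the network without the edge $uv$. Lemma \ref{part} thus gives $\bT(\M|Z)\le W-w_{uv}$. By (\ref{id}), $\bT(\M)-\bT(\M|Z)\le10\bH(Z)$. Together with (\ref{low}), this gives
\[
13R-\sigma\lesssim W-w_{uv}+20\Delta.
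\]
Letting $n\to\infty$ proves the lemma.
\end{IEEEproof}

To violate this bound we use noisy edges. On a \emph{selection edge}, the sender observes independent uniform $b$-bit strings $\Theta_0,\dots,\Theta_{q-1}$. The receiver observes $(J,\Theta_J)$, where $J$ is uniform modulo $q$ and independent of the strings. The weight of this edge is $b$, whatever the value of $q$.

Suppose that the sender holds a table $\psi(0),\dots,\psi(q-1)$ of $b$-bit strings, and the receiver holds an index $y$. The receiver announces $e=y-J$ modulo $q$. The sender announces $\psi(x)\oplus\Theta_{x-e}$ for all $x$. The receiver then recovers $\psi(y)$, while the announcements are uniform and independent of $(\psi,y)$. This is Beaver's use of precomputed oblivious transfer \cite{Bea}.

\begin{proposition}\label{noisy}
For every $\epsilon\in(0,1)$ and all sufficiently large $N$, there is a network of perfect and selection edges, with integer weights $w=Nw^*+O(\epsilon N+1)$ on the listed edges, in which $(N,N)$ is achievable. The implied constant is absolute.
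\end{proposition}

\begin{IEEEproof}
The edges $uv$, $ua_k$ and $vb_k$ are selection edges, with the first-named terminal as sender. All other edges are perfect and are used as one-time pads.

We describe one use of the sources. Terminal $z$ draws independent uniform $N$-bit strings $\xi_1,\xi_2$. Let $U$ and $V$ be their bitwise AND and OR. Per letter, $U$ and $V$ have entropy $\eta$ each, and each of the pairs $(U,V)$, $(U,\xi_k)$, $(V,\xi_k)$ has joint entropy $3/2$.

Let $(\alpha,\beta)$ be any of these pairs. Choose independent random binning maps $g,g'$ of $\beta$, with rates $\frac1NH(\beta|\alpha)+\epsilon$ and $\frac1NI(\alpha;\beta)$. By the Slepian--Wolf argument \cite{SW}, the maps can be fixed so that $\beta$ is decodable both from $(\alpha,g(\beta))$ and from $(g(\beta),g'(\beta))$, with error probability tending to zero as $N\to\infty$. Call the first decoder $\hat\beta$.

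A terminal that holds $\alpha$ can now \emph{deliver} $\beta$ across a selection edge. Terminal $z$ sends $g(\beta)$ to the receiver. The receiver selects the entry $g(\beta)$ of the table $\psi(x)=g'(\hat\beta(\alpha,x))$, and then decodes $\beta$. The protocol has four steps.

\begin{enumerate}
\item Terminal $z$ sends $U$ to $u$ at rate $\eta+\epsilon$. It also sends $\xi_k$ through $c_k$ to $t_k$.
\item Terminal $u$ delivers $V$ to $v$ and $\xi_k$ to $a_k$.
\item Terminal $v$ delivers $\xi_k$ to $b_k$.
\item Terminals $u$ and $v$ send bin indices of $U$ and $V$ to $t_k$, each at rate $1/2+\epsilon$. Using $\xi_k$, terminal $t_k$ decodes $U$ and $V$. It obtains the other string from $U\oplus V=\xi_1\oplus\xi_2$.
\end{enumerate}

Each edge needs $Nw^*+O(\epsilon N+1)$ bits. Fix $N$ so large that the probability of any decoding error is at most $\epsilon$, and repeat the protocol independently $n$ times.

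All decoded strings are functions of $(\xi_1,\xi_2)$, so $z$ knows which repetitions fail. With probability tending to one, at most $2\epsilon n$ fail. Terminal $z$ sends their positions and their strings $\xi_1,\xi_2$ to each of $a_k,b_k,t_k$, in a message of fixed length under a one-time pad. This requires additional weight at most $1+\lceil4\epsilon N\rceil$ on those edges.

Let $K_k$ consist of the $n$ strings $\xi_k$. Every member of $A_k$ recovers it with probability tending to one. Every announcement is uniform given the keys and all earlier announcements, so $(K_1,K_2)$ is independent of $F$.
\end{IEEEproof}

\begin{theorem}\label{th3}
There are two pair-wise independent networks on eleven terminals, with the same weights and the same two groups, such that all edges of the second are perfect and some rate pair achievable in the first lies outside the capacity region of the second.
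\end{theorem}

\begin{IEEEproof}
Take the first network from Proposition \ref{noisy}. Since $\Delta(w^*,1)=0$, we have $\Delta(w,N)=O(\epsilon N+1)$. On the other hand, $w_{uv}\ge0.12N-O(\epsilon N+1)$. For small $\epsilon$ and large $N$, it follows that $w_{uv}>21\,\Delta(w,R)$ for some $R<N$. By Lemma \ref{perf}, $(R,R)$ is not achievable with perfect edges of these weights. Keys can be shortened, so $(N,N)$ is outside that capacity region.
\end{IEEEproof}

A key generated by a pair from its own source has rate at most $w_{ij}$ \cite{Mau}, \cite{AC}. A protocol that retains only such keys can therefore do no better than the network with perfect edges. In the first network it is strictly suboptimal, however it processes these keys afterwards.

The AND and OR of two independent bits form a standard violation of Ingleton's inequality \cite{MS}. The bound on $\bH(Z)$ adapts the proof that common information implies this inequality \cite{HRSV}. The idea of building a network that enforces prescribed entropies appears in \cite{CG}.

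Two questions are left open. One is whether Theorem \ref{th2} holds for two disjoint triangles, as its network coding counterpart does \cite{CC}. The other is whether Theorem \ref{th1} extends to a group key together with keys for two disjoint pairs.

\end{document}
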